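\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\im}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\toP}{\overset{\P}{\longrightarrow}}
\newcommand{\fim}{\hfill$\blacksquare$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{\bf Ranks Suffice for Gaussian Semiparametric Estimation in Long-Range Dependent Gaussian Copula Processes}
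\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary fractionally integrated Gaussian vector process with bounded short-run spectral density, each coordinate of which is observed through an unknown strictly increasing function. No moment or smoothness condition is placed on these functions. We introduce scores, computed from the ranks by a convex program with no tuning parameter, that recover each latent coordinate up to location and scale. For every memory parameter in $(-1/2,1/2)$, their squared error summed over the $n$ observations is bounded in probability by a power of $\log n$. If the short-run spectral density is continuous and nonsingular at zero, and the bandwidth $m\to\infty$ is $O(n^{1-\delta})$ for some $\delta>0$, the Gaussian Semiparametric Estimator (GSE) built on the periodogram of these scores is within $o_\P(m^{-1/2})$ of the one built on the latent series. For a regular univariate latent ARFIMA model, Whittle's estimator applied to the scores attains the Fisher bound. The classical normal scores can fail: for ARFIMA$(0,d,0)$ with $7/16<d<1/2$ we find the exact bandwidth exponent at which they lose the rate $m^{-1/2}$.
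\end{abstract}

\section{Introduction}

Let $\bs d=(d_1,\dots,d_q)'\in(-1/2,1/2)^q$ and write $\mathcal B$ for the backward shift. Given a centered stationary Gaussian process $\{\bs Y_t\}$ in $\R^q$ with bounded spectral density $f_{\bs Y}$, define
\begin{equation}\label{model}
Z_t^{(r)}=(1-\mathcal B)^{-d_r}Y_t^{(r)},\qquad X_t^{(r)}=g_r\big(Z_t^{(r)}\big),\qquad r=1,\dots,q,
\end{equation}
where $g_1,\dots,g_q$ are unknown strictly increasing functions. We observe $\bs X_1,\dots,\bs X_n$ and wish to estimate $\bs d$. Affine $g_r$ give the usual fractionally integrated Gaussian processes, such as VARFIMA. General $g_r$ give processes with the same copulas and arbitrary continuous margins. The model thus removes the need to decide whether a series should be analyzed in levels, logarithms or some other scale.

The GSE was proposed by K\"unsch (1987), and its limit theory is due to Robinson (1995). Lobato (1999) and Shimotsu (2007) developed multivariate versions, and Shao and Wu (2007) allowed a nonlinear short-memory input. Pumi and Lopes (2012) asked whether the method improves when the periodogram in Shimotsu's objective function is replaced by a better spectral estimator. They studied smoothed and tapered periodograms of linear processes.

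In model \eqref{model} this question is pressing, because the spectral density of $\bs X$ is the wrong target. It need not exist. When it does, a nonzero second Hermite coefficient of $g_r$ removes the spectral zero if $d_r<0$. If $d_r>0$, it adds a relative remainder of order at least $\la^{1/2}$, however smooth $f_{\bs Y}$ is. See Dittmann and Granger (2002) for the effect of transformations on memory. Dalla et al.\ (2006) prove consistency of the GSE for nonlinear functions of Gaussian processes, with rates that can be slower than in the linear case. Giraitis and Taqqu (1999) show that for such functions the parametric Whittle estimator can lose both the rate $n^{-1/2}$ and the normal limit.

Since the model is invariant under increasing maps, it is natural to use ranks. For independent pairs with a Gaussian copula, the correlation of the normal scores is efficient (Klaassen and Wellner, 1997). Chen and Fan (2006) and Chen et al.\ (2009) treat Markov copula models, and Dette et al.\ (2015) develop rank-based spectra under weak dependence. Under long-range dependence, ordinal patterns give transformation-invariant estimators of the Hurst parameter (Sinn and Keller, 2011; Betken et al., 2021), which rely on a parametric form of the covariance at short lags. We know of no estimator that has been shown to recover the Gaussian limit theory throughout \eqref{model}. The obstacle is that the empirical distribution function converges only at the rate $n^{d_r-1/2}$ when $d_r>0$ (Dehling and Taqqu, 1989).

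Our contribution has three parts. First, we show that the \emph{time order} of the ranks overcomes this obstacle. We construct scores that reproduce the latent path, up to an affine map, with root mean square error $n^{-1/2}$ up to logarithms, whatever $d_r$ is. Second, we prove that their periodogram gives a GSE asymptotically equivalent to the infeasible one based on $\bs Z$, provided $f_{\bs Y}$ is continuous and nonsingular at zero and the bandwidth is $O(n^{1-\delta})$. It also gives an efficient estimator in regular univariate ARFIMA models. In these settings the unknown transformations cost nothing asymptotically. Third, we show that normal scores cannot do the same. For a latent ARFIMA$(0,d,0)$ with $7/16<d<1/2$ and $m=\lfloor n^\eta\rfloor$, $0<\eta<4/5$, they succeed if $\eta<8(1-2d)/(3-4d)$ and fail if $\eta$ is larger. This threshold tends to zero as $d\to1/2$.

Section 2 defines the scores and the estimator. Section 3 establishes the accuracy of the scores, and Section 4 the limit theory of the estimators. Section 5 deals with normal scores and Section 6 concludes. All proofs are in Appendix A.

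\section{Preliminaries}

For a scalar or vector sequence $x_1,\dots,x_n$ put
\[
w_x(\la):=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nx_t\ee^{\im t\la},\qquad I_x(\la):=w_x(\la)w_x(\la)^*,\qquad \la_j:=\frac{2\pi j}n,
\]
where $^*$ is the conjugate transpose. Let $\Lambda_j(\bs d):=\diag\{\la_j^{-d_r}\ee^{\im(\pi-\la_j)d_r/2}\}$. For a spectral estimator $f_n$ and a bandwidth $m$, Pumi and Lopes (2012) consider the objective function
\begin{equation}\label{S}
S(\bs d):=\log\det\bigg\{\frac1m\sum_{j=1}^m\re\big[\Lambda_j(\bs d)^{-1}f_n(\la_j)(\Lambda_j(\bs d)^{-1})^*\big]\bigg\}-\frac2m\sum_{r=1}^qd_r\sum_{j=1}^m\log\la_j,
\end{equation}
to be minimized over a compact set $\Theta\subset(-1/2,1/2)^q$. We denote by $\widetilde{\bs d}$ a minimizer for $f_n=I_{\bs Z}$. This is the estimator of Shimotsu (2007) applied to the latent series. Its value does not change when the coordinates are shifted or multiplied by positive constants.

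The scores are defined one coordinate at a time. Let $R_1,\dots,R_n$ be the ranks of a scalar sample without ties. The paths that have these ranks and minimum zero are
\[
z_t(s):=\sum_{i<R_t}s_i,\qquad s=(s_1,\dots,s_{n-1})\in(0,\infty)^{n-1}.
\]
Here $s_i$ is the length of the $i$-th \emph{gap} between consecutive order statistics. Define
\begin{equation}\label{Psi}
\Psi(s):=\frac12\,\En\big(z(s)\big)-\sum_{i=1}^{n-1}\log s_i,\qquad\text{where}\quad\En(z):=\sum_{t=2}^n(z_t-z_{t-1})^2.
\end{equation}
Say that step $t$ \emph{crosses} gap $i$ if $\min(R_{t-1},R_t)\le i<\max(R_{t-1},R_t)$. Every gap is crossed, so $\En(z(s))\ge\sum_is_i^2$. The strictly convex function $\Psi$ therefore has a unique minimizer $\hat s$. We call $\hat z:=z(\hat s)$ the \emph{crossing scores}, because they are characterized by
\begin{equation}\label{foc}
\hat s_i\sum_{t\text{ crosses }i}|\hat z_t-\hat z_{t-1}|=1,\qquad i=1,\dots,n-1.
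\end{equation}
Let $\hat{\bs z}_t$ collect the crossing scores of the $q$ coordinates of $\bs X$. The proposed estimator is
\begin{equation}\label{est}
\widehat{\bs d}\in\underset{\bs d\in\Theta}{\arg\min}\,S(\bs d),\qquad\text{with }f_n=I_{\hat{\bs z}}.
\end{equation}
Since $\bs X$ and $\bs Z$ have the same coordinatewise ranks, the law of $\widehat{\bs d}$ is free of $g_1,\dots,g_q$ for every $n$.

\begin{rmk}
The function $-\Psi$ is the log-likelihood of a transformed Gaussian random walk, with the Jacobian replaced by a product of spacings in the manner of Cheng and Amin (1983) and Ranneby (1984). Equations \eqref{foc} form a symmetric matrix scaling problem (Marshall and Olkin, 1968). The random walk is only a working model, and it is false under \eqref{model}.
\end{rmk}

Below, $c$ and $C$ are positive constants that may change from line to line. We write $U_n\prec u_n$ if $U_n=O_\P\big(u_n(\log n)^C\big)$ for some $C$. The Hermite polynomials are $H_1(x)=x$, $H_2(x)=x^2-1$, and so on.

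\section{Consistency of the scores}

The first two results concern a scalar sequence $Z_t$ with increments $\xi_t:=Z_t-Z_{t-1}$. They need only the following condition.
\begin{itemize}
\item[\textbf G.] $\{\xi_t\}$ is centered, stationary and Gaussian, with unit variance and a spectral density bounded by $\kappa/(2\pi)$.
\end{itemize}
For a real $x$ and an interval $J$ of length $|J|$, let
\begin{gather*}
A(x):=\sum_{t=2}^n|\xi_t|\,1\big\{\min(Z_{t-1},Z_t)\le x<\max(Z_{t-1},Z_t)\big\},\\
A(J):=\int_JA(x)\,dx,\qquad N(J):=\#\{1\le t\le n:Z_t\in J\}.
\end{gather*}
Relations between level crossings and occupation densities are classical (see Aza\"is and Wschebor, 2009). We need a discrete version whose error is of Poisson size, however strong the dependence in $Z$.

\begin{lema}\label{cross}
Under \textbf G there is a constant $C\ge2$, depending only on $\kappa$, with the following property. Put $b:=C\sqrt{\log n}$. With probability at least $1-C/n$, we have $n^{-2}\le|\xi_t|\le b$ for $2\le t\le n$, and
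\begin{equation}\label{NA}
\big|\sqrt{N(J)}-\sqrt{A(J)}\big|\le b\qquad\text{for all intervals $J$ with }|J|\le1.
\end{equation}
\end{lema}

Thus the gaps near the level $x$ have average length about $1/A(x)$, which is the relation imposed by \eqref{foc}. Convexity turns this into an error bound.

\begin{thm}\label{energy}
Under \textbf G, let $\hat z$ be the crossing scores of $Z_1,\dots,Z_n$, and let $L:=\max_{t\le n}Z_t-\min_{t\le n}Z_t$. With probability at least $1-C/n$,
\[
\sum_{t=2}^n\big(\hat z_t-\hat z_{t-1}-\xi_t\big)^2\le C(1+L)(\log n)^{5/2},
\]
where $C$ depends only on $\kappa$.
\end{thm}

Theorem \ref{energy} does not require $Z$ to be stationary. For a Gaussian random walk, for example, the ranks of the levels determine the increments with mean square error $\prec n^{-1/2}$.

We now return to \eqref{model}, with true parameter $\bs d_0=(d_1^0,\dots,d_q^0)'$, and assume the following.
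\begin{itemize}
\item[\textbf A1.] $\bs d_0\in(-1/2,1/2)^q$. The process $\{\bs Y_t\}$ is centered, stationary and Gaussian, its coordinates have positive variance, and $f_{\bs Y}$ is bounded.
\item[\textbf A2.] The functions $g_1,\dots,g_q$ are strictly increasing.
\end{itemize}

\begin{thm}\label{path}
Assume \textbf A1--\textbf A2. Let $Z$ be a coordinate of $\bs Z$, with memory parameter $d$ and $\sigma^2:=\Var(Z_2-Z_1)$. Let $\hat z$ be the crossing scores of the same coordinate of $\bs X$. There are random variables $\hat\sigma$ and $\hat c$ such that the errors $e_t:=\hat\sigma\hat z_t-\hat c-Z_t$ have the following properties.
\begin{itemize}
\item[\rm(a)] $\hat\sigma-\sigma\prec n^{-1/2}$ and $\sum_{t=1}^ne_t^2\prec1$.
\item[\rm(b)] For any sequence $m\le n/2$, with $\beta:=\min(1/2,\,1+2d)$,
\[
\sum_{j=1}^m\la_j^{2d}\,|w_e(\la_j)|^2\prec(m/n)^\beta.
\]
\item[\rm(c)] There is $\iota>0$ such that, for any centered $V_1,\dots,V_n$ jointly Gaussian with $Z$ and possibly depending on $n$,
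\[
\Big(\sum_{t=1}^nV_te_t\Big)^2\prec n^{-\iota}\sum_{t=1}^n\E V_t^2+\max_{t\le n}\E V_t^2.
\]
\end{itemize}
\end{thm}

\begin{rmk}
Location and scale cannot be recovered from ranks, and the estimators below do not need $\hat\sigma$ or $\hat c$. The sums in (a) and (b) are not divided by the number of terms. For $m=O(n^{1-\delta})$, part (b) recovers the whole vector of the first $m$ standardized Fourier transforms, up to a common factor, with Euclidean error tending to zero. For $d\le0$ this does not follow from (a).
\end{rmk}

\section{Asymptotic normality of the estimator}

We add two assumptions.
\begin{itemize}
\item[\textbf A3.] $f_{\bs Y}$ is continuous at zero, $G_0:=f_{\bs Y}(0)$ is positive definite, and $\bs d_0$ is interior to $\Theta$.
\item[\textbf A4.] $m\to\infty$ and $m=O(n^{1-\delta})$ for some $\delta>0$.
\end{itemize}
Continuity makes $G_0$ real. With $\odot$ the Hadamard product and $\mathrm I_q$ the identity matrix, put
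\[
\Sigma:=2\Big[G_0\odot G_0^{-1}+\mathrm I_q+\frac{\pi^2}4\big(G_0\odot G_0^{-1}-\mathrm I_q\big)\Big].
\]
The next lemma isolates what the arguments of Robinson (1995) and Shimotsu (2007) need from the data, so that they can be applied to scores.

\begin{lema}\label{gse}
Assume \textbf A3--\textbf A4. Let $f_n=I_{\bs x}$ for a random array $\bs x$, and suppose that the vectors $v_j:=\Lambda_j(\bs d_0)^{-1}w_{\bs x}(\la_j)$ satisfy
\begin{equation}\label{lln}
\frac1m\sum_{j\le um}v_jv_j^*\toP uG_0\quad(0<u\le1),\qquad\frac1m\sum_{j=1}^m\Big(\frac jm\Big)^{-1/2}|v_j|^2=O_\P(1).
\end{equation}
Then any minimizer $\bs d_{\bs x}$ of \eqref{S} is consistent, and $\bs d_{\bs x}-\bs d_0=-\big(\Sigma^{-1}+o_\P(1)\big)\nabla S(\bs d_0)$ with probability tending to one.
\end{lema}

By the Cauchy--Schwarz inequality, \eqref{lln} passes from $v_j$ to $v_j+\eps_j$ whenever
\begin{equation}\label{pert}
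\frac1m\sum_{j=1}^m\Big(\frac jm\Big)^{-1/2}|\eps_j|^2\toP0.
\end{equation}
Our main result follows.

\begin{thm}\label{main}
Under \textbf A1--\textbf A4, the rank estimator \eqref{est} is consistent and, for some $c>0$,
\[
m^{1/2}\big(\widehat{\bs d}-\widetilde{\bs d}\,\big)=O_\P(n^{-c}).
\]
\end{thm}

Theorem 2 of Shimotsu (2007) gives $m^{1/2}(\widetilde{\bs d}-\bs d_0)\overset d\to N(\bs0,\Sigma^{-1})$ when the latent Gaussian process and the bandwidth also satisfy the conditions below.
\begin{itemize}
\item[\textbf B1.] For some $\alpha\in(0,2]$, the spectral density of $\bs Z$ satisfies, as $\la\to0^+$,
\[
f_{rs}(\la)=\ee^{\im(\pi-\la)(d_r^0-d_s^0)/2}\la^{-d_r^0-d_s^0}\big(G_0^{rs}+O(\la^\alpha)\big).
\]
\item[\textbf B2.] $\bs Z$ is a one-sided moving average of independent $N(\bs0,\mathrm I_q)$ vectors. Each row $\mathcal A_r$ of its transfer function $\mathcal A$ has derivative $O(|\mathcal A_r(\la)|/\la)$ as $\la\to0^+$, and $\Lambda_j(\bs d_0)^{-1}\mathcal A(\la_j)$ tends to a real matrix as $\la_j\to0$.
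\item[\textbf B3.] $m^{1+2\alpha}(\log m)^2n^{-2\alpha}\to0$, and $m^{-a}\log n\to0$ for every $a>0$.
\end{itemize}
Combining the two theorems gives the limit law at once.

\begin{cor}
Under \textbf A1--\textbf A4 and \textbf B1--\textbf B3,
\[
m^{1/2}\big(\widehat{\bs d}-\bs d_0\big)\overset d\longrightarrow N(\bs0,\Sigma^{-1}),
\]
uniformly over all strictly increasing $g_1,\dots,g_q$. For $q=1$ the limit is $N(0,1/4)$.
\end{cor}

\begin{rmk}
Theorem \ref{main} needs no undersmoothing, so it also transfers any asymptotic bias of $\widetilde{\bs d}$. In particular it covers $m\asymp n^{2\alpha/(2\alpha+1)}$. For that choice $m^{-1/2}$ is the minimax rate for a directly observed Gaussian series (Giraitis et al., 1997).
\end{rmk}

Parametric estimation uses all frequencies, and for $m\asymp n$ the bound in Theorem \ref{path}(b) no longer tends to zero. Part (c) supplies the missing cancellation.

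\begin{lema}\label{broad}
Assume \textbf A1--\textbf A2, and let $\hat\sigma_r$ be the factor of Theorem \ref{path} for coordinate $r$. There is $c>0$ such that, for any sequence $m\le n/2$, any nonrandom weights $|\nu_j|\le1$ and all $r,s$,
\[
\sum_{j=1}^m\nu_j\la_j^{d_r^0+d_s^0}\big[\hat\sigma_r\hat\sigma_sI_{\hat{\bs z}}^{rs}(\la_j)-I_{\bs Z}^{rs}(\la_j)\big]=O_\P\big(n^{-c}m^{1/2}\big).
\]
\end{lema}

For the next theorem, we specify a regular ARFIMA model.
\begin{itemize}
\item[\textbf C.] $q=1$, and the spectral density of $Z$ is proportional to $k_{\vartheta_0}$, where
\[
k_\vartheta(\la):=|1-\ee^{\im\la}|^{-2d}\,\big|P_1(\ee^{\im\la})/P_2(\ee^{\im\la})\big|^2.
\]
Here $|d|<1/2$, and $P_1,P_2$ are real polynomials of fixed orders, with constant term one and no zeros in the closed unit disk. The vector $\vartheta$ of $d$ and the coefficients ranges over a compact set with $\vartheta_0$ in its interior, and $k_\vartheta\ne k_{\vartheta_0}$ for $\vartheta\ne\vartheta_0$. The matrix $\mathcal I:=(4\pi)^{-1}\int_{-\pi}^\pi\nabla\log k_{\vartheta_0}(\nabla\log k_{\vartheta_0})'\,d\la$ is nonsingular.
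\end{itemize}

\begin{thm}\label{whittle}
Under \textbf A1, \textbf A2 and \textbf C, any minimizer $\widehat\vartheta$ of $\sum_{j=1}^{n-1}I_{\hat z}(\la_j)/k_\vartheta(\la_j)$ satisfies
\[
n^{1/2}\big(\widehat\vartheta-\vartheta_0\big)\overset d\longrightarrow N(\bs0,\mathcal I^{-1}).
\]
\end{thm}

The matrix $\mathcal I$ is the Fisher information per observation when $Z$ itself is observed (see Dahlhaus, 1989). Hence $\widehat\vartheta$ is efficient although the marginal law is unknown.

\section{The Normal Scores Periodogram}

Let $q=1$ and let $\Phi$ be the standard normal distribution function. The usual way of undoing an unknown margin is to pass to the normal scores $z_t^N:=\Phi^{-1}\big(R_t/(n+1)\big)$. Denote by $\widehat d_N$ a minimizer of \eqref{S} for $f_n=I_{z^N}$.

Normal scores force the sample to look Gaussian. Under long-range dependence the latent sample does so only slowly. Its two leading deviations are a shift and a change of scale, and the next one is the sample skewness (compare Beran and Ghosh, 1991). Removing this skewness adds a quadratic function of $Z_t$ to the series, which biases the GSE. We say that $U_n$ has \emph{exact order} $u_n$ if both $U_n/u_n$ and $u_n/U_n$ are bounded in probability.

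\begin{thm}\label{normal}
Assume \textbf A2. Let $Z$ be a Gaussian ARFIMA$(0,d,0)$ process, with $7/16<d<1/2$ and $d$ interior to $\Theta$. Let $m=\lfloor n^\eta\rfloor$, where $0<\eta<4/5$, and put
\[
D:=1-2d,\qquad\eta^*:=\frac{8D}{1+2D}\in(0,4/5).
\]
\begin{itemize}
\item[\rm(a)] If $\eta<\eta^*$, then $m^{1/2}(\widehat d_N-\widetilde d\,)\toP0$.
\item[\rm(b)] If $\eta>\eta^*$, then $\widehat d_N-d$ has exact order $m^Dn^{-4D}$. In particular, $m^{1/2}|\widehat d_N-d|\toP\infty$.
\end{itemize}
\end{thm}

The crossing scores give the limit $N(0,1/4)$ in both cases. For $d=0.48$, for instance, $\eta^*=8/27$. None of the bandwidths in (a) or (b) then gives normal scores a rate better than $n^{-4/27}$, while the crossing scores attain every polynomial rate slower than $n^{-2/5}$.

\section{Conclusions}

For Gaussian copula processes, a suitable replacement of the periodogram makes the GSE invariant under increasing transformations at no asymptotic cost. Under \textbf A1--\textbf A4 this holds over the whole stationary and invertible range, and the observed series needs no moments. The same periodogram is efficient in regular univariate ARFIMA models. The construction uses the order in which the ranks occur, whereas normal scores treat each rank separately and can fail under strong dependence.

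The proofs use the Gaussianity of the latent process and the boundedness of $f_{\bs Y}$ at all frequencies, and they exclude ties. Nonstationary series are covered only by Lemma \ref{cross} and Theorem \ref{energy}. We have not studied finite sample performance numerically.

\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The results are proved in the order of their statements. Throughout, $n$ is large.

\subsubsection*{Proof of Lemma \ref{cross}:}

We use a nonlinear change of variables, the finite-dimensional case of the formula of Ramer (1974). The assertion is unaffected by adding a constant to the path. We may therefore take $Z_0=n^2\zeta$, with $\zeta\sim N(0,1)$ independent of $\xi$.

Let $\gamma$ be the autocovariance function of $\xi$. Every finite principal submatrix of $(\gamma(t-s))$ is positive definite with norm at most $\kappa$, and $\kappa\ge1$. Let $\Gamma$ be the one indexed by $1,\dots,n+1$. The density of $(Z_0,\dots,Z_{n+1})$ is
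\[
p(z)\propto\exp\Big\{-\frac{z_0^2}{2n^4}-\frac12(\Delta z)'\Gamma^{-1}\Delta z\Big\},\qquad\Delta z:=(z_t-z_{t-1})_{t=1}^{n+1}.
\]
Fix $J$ with $|J|\le2$, write $N=N(J)$ and $A=A(J)$, and define
\[
\varphi(x):=|J\cap(-\infty,x]|,\qquad v_t(z):=\sum_{s=1}^n\gamma(t-s)\varphi(z_s),\quad0\le t\le n+1.
\]
The map $v$ is $\kappa$-Lipschitz. For $|\theta|\le1/(2\kappa)$, the map $T(z):=z+\theta v(z)$ is thus a bi-Lipschitz bijection of $\R^{n+2}$, and
\begin{equation}\label{cov}
\E\big[\,|\det\nabla T(Z)|\;p(T(Z))/p(Z)\big]=1.
\end{equation}

Almost surely, $\det\nabla T(Z)=\det(\mathrm I+\theta\Gamma_J)$, where $\Gamma_J$ is the principal submatrix indexed by $\{1\le s\le n:Z_s\in J\}$. Its eigenvalues lie in $[0,\kappa]$ and sum to $N$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log\det\nabla T(Z)\ge\theta N-\kappa\theta^2N.
\]

Next put $\varphi_t:=\varphi(Z_t)$ for $1\le t\le n$, $\varphi_0=\varphi_{n+1}:=0$ and $u:=(\varphi_t-\varphi_{t-1})_{t=1}^{n+1}$. Summation by parts gives $\Delta v=\Gamma u$, so that
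\[
\log\frac{p(T(Z))}{p(Z)}=-\theta u'\xi-\frac{\theta^2}2u'\Gamma u-\frac{2\theta Z_0v_0+\theta^2v_0^2}{2n^4}.
\]
For $2\le t\le n$, $u_t$ has the sign of $\xi_t$, and $|u_t|\le|\xi_t|$ is the length of the part of $J$ covered by step $t$. Hence
\[
u'\xi=A+\xi_1\varphi_1-\xi_{n+1}\varphi_n,\qquad u'\Gamma u\le\kappa(A+8),\qquad|v_0|\le2n.
\]
Let $\mathcal G$ be the event that $|\zeta|\le2\sqrt{\log n}$ and $n^{-2}\le|\xi_t|\le2\sqrt{\log n}$ for $1\le t\le n+1$. Then $\P(\mathcal G)\ge1-C/n$, and \eqref{cov} yields
\[
\E\Big[1_{\mathcal G}\exp\big\{\theta(N-A)-\kappa\theta^2(N+A)\big\}\Big]\le\ee^{C\sqrt{\log n}}.
\]

Apply Markov's inequality to all such $J$ with endpoints in $n^{-2}\mathbb Z\cap[-n^3,n^3]$, and to all $\theta=\pm2^{-i}/(2\kappa)$ with $0\le i\le1+\log_2n$. There are polynomially many choices. So, with probability at least $1-C/n$, $\mathcal G$ occurs and all of them satisfy
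\[
|\theta|\,|N-A|\le\kappa\theta^2(N+A)+C\log n.
\]
On $\mathcal G$ we have $N+A\le n^2$. We can thus take $|\theta|$ within a factor two of $(2\kappa)^{-1}\min\{1,\sqrt{\log n/(N+A)}\}$, which gives $|N-A|\le C\sqrt{(N+A)\log n}+C\log n$. Consequently
\[
|\sqrt N-\sqrt A|\le\min\big\{\sqrt{N+A},\ |N-A|/\sqrt{N+A}\big\}\le C\sqrt{\log n}.
\]
Finally, on $\mathcal G$ the path lies in $[-n^3/2,n^3/2]$ and $\sup_xA(x)\le2n\sqrt{\log n}$. Any interval of length at most one that meets the range of the path lies between two grid intervals, the inner one possibly empty, whose values of $A$ differ by at most one. Monotonicity of $N$ and $A$ gives \eqref{NA}.\fim

\subsubsection*{Proof of Theorem \ref{energy}:}

We argue deterministically on the event of Lemma \ref{cross}. Let $Z_{(1)}<\dots<Z_{(n)}$ be the order statistics, let $s_i^*:=Z_{(i+1)}-Z_{(i)}$, and let $A_i$ be the value of $A(\cdot)$ on $[Z_{(i)},Z_{(i+1)})$. The increments of $z(s)$ and $Z$ have the same signs, so $\sum_t\xi_t(z_t(s)-z_{t-1}(s))=\sum_iA_is_i$. Expanding the square in \eqref{Psi}, we obtain
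\begin{equation}\label{id}
\Psi(s)=\frac12\,\En\big(z(s)-Z\big)+\sum_i\ell(A_is_i)+\text{const},\qquad\ell(x):=x-1-\log x\ge0,
\end{equation}
with a constant free of $s$. It suffices to find one $s$ for which the first two terms are small.

Partition $\R$ into \emph{cells} $[kh,(k+1)h)$, where $h:=1/(16b)$. The number $M$ of cells meeting the range of the path satisfies $L\le M\le16bL+2$. For a cell $J$ put $\bar A_J:=\sup_{x\in J}A(x)$. Call $J$ \emph{heavy} if $\bar A_J\ge16b^3$, and \emph{light} otherwise. By \eqref{NA},
\[
N(J)\le2h\bar A_J+2b^2,
\]
so a light cell contains at most $4b^2$ points.

The function $A(\cdot)$ jumps only at data points, by at most $2b$. On a heavy cell its total variation is therefore at most $2bN(J)\le\bar A_J/2$. It follows that $A(\cdot)\ge\bar A_J/2$ there, and that both the supremum and the total variation of $1/A(\cdot)$ are at most $2/\bar A_J$.

Let $x=Z_{(i)}<y=Z_{(k)}$ lie in a heavy cell $J$. The sum $\sum_{l=i}^{k-1}(1-A_ls_l^*)$ equals $N([x,y))-A([x,y))$, so by \eqref{NA} its modulus is at most $2b\sqrt{\bar A_J(y-x)}+b^2$. Summation by parts gives
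\begin{equation}\label{abel}
\bigg|\sum_{l=i}^{k-1}\Big(\frac1{A_l}-s_l^*\Big)\bigg|\le8b\sqrt{\frac{y-x}{\bar A_J}}+\frac{4b^2}{\bar A_J}\le12b\sqrt{\frac h{\bar A_J}}.
\end{equation}

Call a gap \emph{regular} if both its endpoints lie in the same heavy cell. Choose $s_i:=1/A_i$ for regular gaps and $s_i:=s_i^*+n^{-2}$ for the others, of which there are at most $4b^2M$. An open gap contains no data, so \eqref{NA} gives
\begin{equation}\label{gap}
A_is_i^*\le b^2(1+s_i^*).
\end{equation}
Also $n^{-2}\le A_i\le nb$. Since $\ell(1)=0$ and $\ell(x)\le x+\log^+(1/x)$, we get $\sum_i\ell(A_is_i)\le Cb^4M$.

A step meets at most $b/h+2\le Cb^2$ cells. By \eqref{abel} and the Cauchy--Schwarz inequality, the squared increment of $z(s)-Z$ over that step is at most $2n^{-2}+Cb^4\sum_Jh/\bar A_J$, the sum being over the heavy cells that it meets. A step meeting a heavy cell $J$ either has an endpoint in $J$, or covers $J$ and contributes at least $h$ to $A(\cdot)$ on $J$. There are thus at most $2N(J)+\bar A_J/h\le2\bar A_J/h$ such steps. Summing over steps gives $\En(z(s)-Z)\le Cb^4M$.

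As $\hat s$ minimizes \eqref{id}, we conclude that
\begin{equation}\label{oracle}
\frac12\,\En(\hat z-Z)+\sum_i\ell(A_i\hat s_i)\le Cb^5(1+L),
\end{equation}
which contains the assertion.\fim

\subsubsection*{Proof of Theorem \ref{path}:}

Rescale $Z$ so that $\sigma=1$. Then \textbf G holds, and we keep the notation of the last proof. With probability tending to one $\max_t|Z_t|\le Cb$, so that the right side of \eqref{oracle} is at most $Cb^6$.

Let $\mu$ be the law of $Z_1$ and $\rho$ the autocorrelation function of $Z$. The spectral density is at most $C|\la|^{-2d}$. By the Hausdorff--Young inequality, $\sum_k|\rho(k)|^p<\infty$ for some finite $p\ge2$, and we can take $p=2$ if $d<1/4$. With $\iota:=1/p$,
\begin{equation}\label{rho}
\sum_{|k|<n}|\rho(k)|\le Cn^{1-\iota},\qquad\sup_{k\ne0}|\rho(k)|<1.
\end{equation}

\emph{Step 1: counts.} Call a cell $J$ \emph{central} if $n\mu(J)\ge(\log n)^{p+2}$, and put $B_J:=n\mu(J)/h$. The central cells are consecutive, lie in $[-Cb,Cb]$, and number $O(b^2)$. The number of observations outside them is $\prec1$.

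Let $J$ be central. We always have $\Cov(1_J(Z_0),1_J(Z_k))\le\mu(J)$. If $|\rho(k)|\le1/\log n$, the bivariate normal density gives the bound $C|\rho(k)|\mu(J)^2\log n$. At most $C(\log n)^p$ lags violate this condition. Hence
\[
\frac{\Var N(J)}{(n\mu(J))^2}\le\frac C{(\log n)^2}+Cn^{-\iota}\log n.
\]
By Chebyshev's inequality, with probability tending to one, $hB_J/2\le N(J)\le2hB_J$ for all central $J$. By \eqref{NA}, these cells are then heavy and $cB_J\le A(\cdot)\le CB_J$ on $J$. We work on the intersection of the above events.

\emph{Step 2: modulus of continuity.} Put $\tilde e_t:=\hat z_t-Z_t-c_0$, where $c_0$ makes $\tilde e$ vanish at the lowest data point of $[0,h)$. Write
\[
\hat s_l-s_l^*=\frac{A_l\hat s_l-1}{A_l}+\Big(\frac1{A_l}-s_l^*\Big).
\]
Since $\ell(x)\ge(\sqrt x-1)^2$, we have $|x-1|\le2\sqrt{\ell(x)}+\ell(x)$. By \eqref{oracle}, the sum of $|A_l\hat s_l-1|$ over any $k$ gaps is at most $Cb^3\sqrt k+Cb^6$. If $Z_s$ and $Z_t$ lie in a central cell $J$, then \eqref{NA} shows that at most $CB_J|Z_t-Z_s|+2b^2$ gaps separate them. Together with \eqref{abel}, this gives
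\begin{equation}\label{holder}
|\tilde e_t-\tilde e_s|\le Cb^6\Big(\sqrt{|Z_t-Z_s|/B_J}+1/B_J\Big).
\end{equation}
For a gap joining $J$ to an adjacent central cell, \eqref{gap} and \eqref{oracle} give $|\hat s_l-s_l^*|\le Cb^6/B_J$. The numbers $B_J$ decrease away from the origin. Adding these bounds over the cells between $0$ and $J$, we find
\begin{equation}\label{level}
|\tilde e_t|\le Cb^8\sqrt{h/B_J}\qquad\text{if $Z_t\in J$ and $J$ is central.}
\end{equation}
Any other time $t$ is within $\prec1$ steps of a time at which $Z$ is in a central cell. Since $\En(\tilde e)\le Cb^6$, the sum of $|\tilde e_t|$ over all these other times is $\prec1$.

\emph{Step 3: expansion in fixed functions.} For each central $J$, take its dyadic subintervals $I$ with $|I|\ge1/B_J$, including $J$ itself. This family is nonrandom and has $O(\log n)$ generations. If $I$ contains data, let $\tilde e_I$ be the value of $\tilde e$ at its lowest data point. Let $c_I$ be $\tilde e_I$ minus the value for the parent of $I$, with $c_J:=\tilde e_J$. Put $c_I:=0$ if $I$ contains no data. By \eqref{holder} and \eqref{level},
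\[
\tilde e_t=\sum_Ic_I1_I(Z_t)+\varrho_t,\qquad|c_I|\le\bar c_I:=Cb^8\sqrt{|I|/B_J},
\]
where $|\varrho_t|\le Cb^6/B_J$ if $Z_t$ is in the central cell $J$, and $\varrho_t=\tilde e_t$ otherwise. By the Cauchy--Schwarz inequality, the sum of $\bar c_I\mu(I)^{1/2}$ over one generation of one cell is at most $Cb^8\sqrt{h\mu(J)/B_J}=Cb^8hn^{-1/2}$. Therefore
\begin{equation}\label{env}
\sum_I\bar c_I\mu(I)^{1/2}\le n^{-1/2}(\log n)^C,\qquad\sum_t|\varrho_t|\prec1.
\end{equation}

Write $1_I(x)=\mu(I)+m_Ix+\psi_I(x)$, with $\psi_I$ orthogonal to $1$ and $x$ in $L^2(\mu)$. Then $|m_I|\le C\mu(I)^{1/2}$ and $\int\psi_I^2\,d\mu\le\mu(I)$. Define $\hat\sigma^{-1}:=1+\sum_Ic_Im_I$, so that $\hat\sigma-1\prec n^{-1/2}$. For a suitable $\hat c$,
\[
e_t=\hat\sigma\,(e_t^\circ+\varrho_t),\qquad e_t^\circ:=\sum_Ic_I\psi_I(Z_t).
\]
The bounds $\bar c_I$ are nonrandom. So for any seminorm $\|\cdot\|$ on $\R^n$, possibly random, the triangle inequality, Markov's inequality and \eqref{env} show that
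\begin{equation}\label{transfer}
\E\|\psi_I(Z)\|^2\le K_n\,\mu(I)\ \text{ for all }I\quad\Longrightarrow\quad\|e^\circ\|^2\prec K_n/n.
\end{equation}

\emph{Step 4: conclusion.} The Euclidean norm, with $K_n=n$, gives (a). For $d\ge1/4$, (b) follows from (a) and Parseval's identity.

Let $d<1/4$. The Hermite expansion of $\psi_I$ starts at degree two or more, so $\E|w_{\psi_I(Z)}(\la)|^2\le\mu(I)\sum_k\rho(k)^2$. Moreover $\sup_\la|w_\varrho(\la)|^2\prec1/n$ and $\sum_{j\le m}\la_j^{2d}\le Cn(m/n)^{1+2d}$. Now (b) follows from \eqref{transfer} with $\|x\|^2=\sum_{j\le m}\la_j^{2d}|w_x(\la_j)|^2$.

For (c), standardize $Z$ to unit variance, and write $\psi_I=\sum_{k\ge2}\alpha_kH_k/\sqrt{k!}$ and $V_t=b_tZ_t+W_t$, with $W_t$ independent of $Z_t$. The function $x\psi_I(x)$ has mean zero and second moment at most $C\mu(I)\log n$. The covariance of its values at $Z_s$ and $Z_t$ is thus at most $C|\rho|\mu(I)\log n$ in modulus, where $\rho=\rho(s-t)$. For $s\ne t$, Gaussian integration by parts gives
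\[
\E\big[W_sW_t\psi_I(Z_s)\psi_I(Z_t)\big]=\E(W_sW_t)\sum_{k\ge2}\alpha_k^2\rho^k+\E(W_sZ_t)\,\E(W_tZ_s)\sum_{k\ge2}k\alpha_k^2\rho^{k-1},
\]
first for finite expansions and then by approximation in $L^2$. By \eqref{rho}, the modulus is at most $C|\rho|\mu(I)(\E V_s^2\,\E V_t^2)^{1/2}$, a bound that also holds for $s=t$. Summing over $s$ and $t$, we obtain
\[
\E\Big(\sum_tV_t\psi_I(Z_t)\Big)^2\le C\mu(I)\,n^{1-\iota}\log n\,\sum_t\E V_t^2.
\]
Apply \eqref{transfer} to $\|x\|=|\sum_tV_tx_t|$. Since $|\sum_tV_t\varrho_t|\le\max_t|V_t|\sum_t|\varrho_t|\prec\max_t(\E V_t^2)^{1/2}$, (c) follows.\fim

\subsubsection*{Proof of Lemma \ref{gse}:}

Let $a_j:=\log j-m^{-1}\sum_{k\le m}\log k$, so that $a_j=1+\log(j/m)+o(1)$ uniformly in $j$. Up to a constant, $S(\bs d_0+\bs\theta)=\log\det F_n(\bs\theta)$, where
\[
F_n(\bs\theta):=\frac1m\sum_{j=1}^m\re\big[P_jv_jv_j^*P_j^*\big],\qquad P_j:=\diag\big\{\ee^{\theta_r(a_j+\im(\la_j-\pi)/2)}\big\}.
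\]
Put $P(u):=\diag\{\ee^{\theta_r(1+\log u-\im\pi/2)}\}$, $K(u):=\re[P(u)G_0P(u)^*]$ and $F^\tau(\bs\theta):=\int_\tau^1K(u)\,du$. For $\tau>0$, \eqref{lln} and approximation by step functions show that the part of $F_n$ with $j>\tau m$ converges in probability to $F^\tau$, uniformly on compact sets, together with its derivatives. The remaining part is positive semidefinite.

If $\|\bs\theta\|_\infty\le1/16$, the coefficients of the entries of $v_jv_j^*$ and their first two derivatives are $O((j/m)^{-1/4})$. By \eqref{lln}, the terms with $j\le\tau m$ then contribute $\tau^{1/4}O_\P(1)$. On this neighborhood, $F_n$ therefore converges uniformly, with two derivatives, to the matrix $F^0$ with entries
\[
G_0^{rs}\,\frac{\ee^{\theta_r+\theta_s}}{1+\theta_r+\theta_s}\,\cos\frac{\pi(\theta_r-\theta_s)}2.
\]
The rows of $G_0\odot G_0^{-1}$ sum to one, so a Taylor expansion gives $\log\det F^0(\bs\theta)=\log\det G_0+\frac12\bs\theta'\Sigma\bs\theta+O(|\bs\theta|^3)$. Fiedler's inequality $G_0\odot G_0^{-1}\ge\mathrm I_q$ gives $\Sigma\ge4\mathrm I_q$.

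Now fix $\bs\theta\ne\bs0$. Concavity of $\log\det$ gives $\log\det K(u)\ge\log\det G_0+2(1+\log u)\sum_r\theta_r$. The function $K$ is not constant on $[1/2,1]$. Apply Jensen's inequality first on that interval, where it is strict, and then on $[\tau,1]$. For some $c(\bs\theta)>0$ and all $\tau<1/2$, we get
\[
(1-\tau)\log\det\frac{F^\tau(\bs\theta)}{1-\tau}\ge\int_\tau^1\log\det K(u)\,du+c(\bs\theta).
\]
As $\int_0^1(1+\log u)\,du=0$, it follows that $\det F^\tau(\bs\theta)>\det G_0$ for small $\tau$. This determinant is continuous in $\bs\theta$ and increases as $\tau$ decreases. So one $\tau$ serves for all $\bs\theta$ in a compact set not containing $\bs0$. Since $F_n(\bs0)\toP G_0$, the minimizer is consistent. Expanding the equation $\nabla S(\bs d_{\bs x})=\bs0$ about $\bs d_0$ completes the proof.\fim

\subsubsection*{Proof of Theorem \ref{main}:}

We first verify \eqref{lln} for $\bs Z$ by a standard calculation. Let $f$ be its spectral density, and let $\mathcal D_j(\la):=(2\pi n)^{-1/2}\sum_t\ee^{\im t(\la_j-\la)}$. These functions are orthonormal for $|j|<n/2$, and $\E\,w_{\bs Z}(\la_j)w_{\bs Z}(\la_k)^*=\int\mathcal D_j\overline{\mathcal D_k}f$. With distances taken modulo $2\pi$, we have $|\mathcal D_j(\la)|^2\le Cn(1+n|\la-\la_j|)^{-2}$. Splitting the integral at $|\la-\la_j|=\la_j/2$ gives, for $|d|<1/2$, $U\ge0$ and $1\le j\le n/2$,
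\begin{equation}\label{fejer}
\int_{|\la-\la_j|\ge U/n}|\mathcal D_j(\la)|^2\Big(\frac{|\la|}{\la_j}\Big)^{-2d}d\la\le\frac C{1+U}+\frac Cj.
\end{equation}
Taking $U=0$ shows that $\E|v_j|^2\le C$, under \textbf A1 alone.

For $\tau m\le j,|k|\le m$, use \textbf A3 on $|\la-\la_j|<U/n$, and \eqref{fejer} with the Cauchy--Schwarz inequality elsewhere. Letting $n$ and then $U$ tend to infinity shows that $f$ may be replaced by $f(\la_j)$ in the standardized covariances, with error $o(1)$. Thus $\E v_jv_k^*=1\{j=k\}G_0+o(1)$ and $\E v_jv_k'=o(1)$, uniformly for $\tau m\le j,k\le m$. The formula for Gaussian fourth moments now gives \eqref{lln}.

Multiply the $r$-th coordinate of $\hat{\bs z}$ by $\hat\sigma_r$, which leaves $\widehat{\bs d}$ unchanged. Constants have zero Fourier transform at the $\la_j$, so the standardized transforms of the rescaled scores are $v_j+\eps_j$. By Theorem \ref{path}(b) and \textbf A4, $\sum_{j\le m}|\eps_j|^2=O_\P(n^{-2c})$ for some $c>0$. Hence \eqref{pert} holds, and both estimators are consistent by Lemma \ref{gse}.

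For $\|\bs\theta\|_\infty\le1/16$, the two versions of $F_n$, and their first derivatives, differ by at most
\[
\frac Cm\sum_{j=1}^m\Big(\frac jm\Big)^{-1/4}\big(|v_j||\eps_j|+|\eps_j|^2\big)=O_\P\big(m^{-1/2}n^{-c}\big).
\]
The gradients of the two objective functions obey the same bound, uniformly on a small ball about $\bs d_0$. With probability tending to one, both estimators lie in this ball and the latent objective $S_{\bs Z}$ has Hessian at least $\mathrm I_q$ on it. Then $|\widehat{\bs d}-\widetilde{\bs d}\,|\le|\nabla S_{\bs Z}(\widehat{\bs d})|=O_\P(m^{-1/2}n^{-c})$.\fim

\subsubsection*{Proof of Lemma \ref{broad}:}

Put $v_j^r:=\la_j^{d_r^0}w_{Z^{(r)}}(\la_j)$ and $\eps_j^r:=\la_j^{d_r^0}w_{e^{(r)}}(\la_j)$. The sum in question is
\[
\sum_{j\le m}\nu_j\big(\eps_j^r\overline{v_j^s}+v_j^r\overline{\eps_j^s}+\eps_j^r\overline{\eps_j^s}\big).
\]
Take $\beta$ and $\iota\le1/2$ valid for all coordinates, and put $\delta:=\iota/4$. By Theorem \ref{path}(b) and $\E|v_j^r|^2\le C$, the terms with $j\le n^{1-\delta}$ contribute $\prec n^{-\delta\beta/2}m^{1/2}$.

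Other terms exist only if $m>n^{1-\delta}$, and for them $\la_j^{2d_r^0}\le Cn^\delta$. Their part quadratic in $\eps$ is $\prec1\le n^{-1/4}m^{1/2}$. Their first linear part equals $\sum_tV_te_t^{(r)}$, where
\[
V_t:=(2\pi n)^{-1/2}\sum_{n^{1-\delta}<j\le m}\nu_j\la_j^{d_r^0}\ee^{\im t\la_j}\overline{v_j^s}.
\]
By Parseval's identity, $\sum_t\E|V_t|^2\le Cn^\delta m$. Also, $V_t$ is a linear form in $Z^{(s)}_1,\dots,Z^{(s)}_n$ whose squared coefficients sum to at most $Cn^{2\delta-1}m$. So \eqref{rho} gives $\E|V_t|^2\le Cn^{2\delta-\iota}m$. Theorem \ref{path}(c), applied to real and imaginary parts, shows that this linear part is $\prec n^{-\iota/4}m^{1/2}$. The other one is symmetric.\fim

\subsubsection*{Proof of Theorem \ref{whittle}:}

Let $m:=\lfloor(n-1)/2\rfloor$, let $f$ be the spectral density of $Z$, and put $v_j:=w_x(\la_j)/f(\la_j)^{1/2}$, for $x=Z$ or $x=\hat\sigma\hat z$. Apart from a term $\prec1/n$ coming from $j=n/2$, the objective function is proportional to
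\[
W_x(\vartheta):=\frac1m\sum_{j=1}^m|v_j|^2\,\frac{k_{\vartheta_0}(\la_j)}{k_\vartheta(\la_j)}.
\]
Since $f$ is positive and continuous away from zero, the argument after \eqref{fejer} gives \eqref{lln}, with $G_0=1$, for $x=Z$. Theorem \ref{path}(b) and \eqref{pert} give it for $x=\hat\sigma\hat z$.

We proceed as in Lemma \ref{gse}. The terms with $j>\tau m$ converge uniformly to $\pi^{-1}\int_{\tau\pi}^\pi k_{\vartheta_0}/k_\vartheta$. As $\int_0^\pi\log k_\vartheta=0$, Jensen's inequality shows that this limit exceeds one for $\vartheta\ne\vartheta_0$ and small $\tau$, whereas $W_x(\vartheta_0)\toP1$. By monotonicity in $\tau$ and compactness, both minimizers $\vartheta_x$ are consistent. Near $\vartheta_0$, the weights and their first two derivatives are $O((j/m)^{-1/4})$. So the Hessians converge uniformly to a continuous limit, equal to $2\mathcal I$ at $\vartheta_0$. Hence
\[
\vartheta_x-\vartheta_0=-\big((2\mathcal I)^{-1}+o_\P(1)\big)\nabla W_x(\vartheta_0)+o_\P(n^{-1/2}).
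\]
Lemma \ref{broad}, with weights of size $O(\log n)$, shows that the two gradients differ by $o_\P(n^{-1/2})$. For a Gaussian ARFIMA model as in \textbf C, the discrete Whittle estimator satisfies $n^{1/2}(\vartheta_Z-\vartheta_0)\overset d\to N(\bs0,\mathcal I^{-1})$ (Velasco and Robinson, 2000). The same limit therefore holds for $\widehat\vartheta$.\fim

\subsubsection*{Proof of Theorem \ref{normal}:}

Standardize $Z$ to unit variance. For $k\ge0$ its autocorrelation is $\rho(k)=\E B^k$, where $B$ has the Beta$(d,1-2d)$ law. Thus $\rho$ decreases and $\rho(k)\sim ck^{-D}$, with $D<1/8$. We use the inequality of Carbery and Wright (2001): a nonzero polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies
\begin{equation}\label{cw}
\P\big(|Q|\le x(\E Q^2)^{1/2}\big)\le Ck\,x^{1/k},\qquad x>0.
\end{equation}

\emph{Step 1: polynomial approximation.} Let $k_3:=n^{-1}\sum_t(Z_t-\bar Z)^3$. We claim that, for a fixed $K'$,
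\begin{equation}\label{poly}
z_t^N=\sum_{k=0}^{K'}p_kH_k(Z_t)+\varrho_t,\qquad\sum_t\varrho_t^2\prec1,
\end{equation}
where $p_1\toP1$, $p_2=-k_3/6+O_\P(n^{-2D})$ and $p_k=O_\P(n^{-2D})$ for $k\ge3$.

Put $\bar H_k:=n^{-1}\sum_tH_k(Z_t)$, which is $O_\P(n^{-\min(k,4)D/2})$. Fix an integer $K>1/D$, let $\phi=\Phi'$, and define
\[
y(x):=-\sum_{k=1}^K\frac{\bar H_kH_{k-1}(x)}{k!},\qquad\Phi^*:=\Phi+\phi y,\qquad u:=\min(\Phi,1-\Phi).
\]
Then $\Phi^*$ is the Hermite expansion to order $K$ of the empirical distribution function $\Phi_n$ of $Z$. On $|x|\le\log n$, with probability tending to one, $|y|\le n^{-D/3}$ and $0\le(\Phi^*)'\le2\phi$.

Since $\sum_k\rho(k)^{K+1}<\infty$, the increment of $\Phi_n-\Phi^*$ over an interval of normal probability $a$ has second moment at most $Ca/n$. By dyadic decomposition, the maximum of $(\Phi_n-\Phi^*)^2$ over the points $\Phi^{-1}(i/n)$, $i\le2^l$, has mean at most $C(l+1)^22^l/n^2$. The upper tail is symmetric. Summing over $l$ and using monotonicity between these points, we get, with probability tending to one,
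\[
|\Phi_n-\Phi^*|\le(\log n)^2\sqrt{u/n}\qquad\text{wherever }u\ge1/n.
\]
Where $u\ge(\log n)^5/n$, both $n\Phi_n/(n+1)$ and $\Phi^*$ equal $\Phi+o(u)$, and the derivative of $\Phi^{-1}$ between them is $O(1/u)$. For such $Z_t$,
\[
\big|z_t^N-\Phi^{-1}(\Phi^*(Z_t))\big|^2\le\frac{C(\log n)^4}{n\,u(Z_t)},
\]
and the sum of these bounds is $\prec1$.

Taylor's formula gives
\[
\Phi^{-1}\big(\Phi(x)+\phi(x)y\big)=x+y+\frac x2y^2+\frac{1+2x^2}6y^3+\cdots,
\]
with coefficients that are polynomials in $x$. Stopping at a fixed order above $3/D$ leaves an error $O(1/n)$ for $|x|\le\log n$ and $|y|\le n^{-D/3}$. Substituting $y=y(x)$ defines the polynomial in \eqref{poly}. The observations with $u(Z_t)<(\log n)^5/n$ number $\prec1$, and their errors are uniformly $\prec1$.

Up to coefficients of order $O_\P(n^{-2D})$, this polynomial is quadratic. The coefficient of $x^2$ is
\[
-\tfrac16\big(\bar H_3-3\bar H_1\bar H_2+2\bar H_1^3\big)=-k_3/6.
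\]
This proves the claim, and shows that $k_3=O_\P(n^{-3D/2})$.

\emph{Step 2: the skewness has exact order $n^{-3D/2}$.} Let $W$ be the standardized sum of $Z_t$ over $t\le\tau n$, and let $\chi_\tau(x):=\tau^{-1}\int_0^\tau|x-v|^{-D}dv$. For some $c_\tau>0$,
\[
n^{3D/2}\,\E\big[k_3H_3(W)\big]=6n^{3D/2-1}\sum_t\Cov(Z_t-\bar Z,W)^3\longrightarrow c_\tau\int_0^1\Big(\chi_\tau-\int_0^1\chi_\tau\Big)^3.
\]
As $\tau\to0$, $\chi_\tau(x)\to x^{-D}$ in $L^3(0,1)$. The limit is a Pareto variable, whose third central moment is positive. Fixing a small $\tau$, we get $\E k_3^2\ge cn^{-3D}$, and \eqref{cw} applies.

\emph{Step 3: quadratic forms.} With $a_j$ as in the proof of Lemma \ref{gse}, define a symmetric matrix $\mathsf A$ and variables $Q_{kl}$ by
\[
x'\mathsf Ax=\sum_{j=1}^ma_j\la_j^{2d}I_x(\la_j),\qquad Q_{kl}:=H_k(Z)'\mathsf AH_l(Z).
\]
For $k\ge2$, the sequence $\rho(t)^k$ is decreasing and $O(t^{-2D})$. So the spectral density $f_k$ of $H_k(Z)$ satisfies $f_k(\la)\le C|\la|^{2D-1}\le Cf(\la)$, where $f$ is that of $Z$. Moreover $f_2(\la)\sim c|\la|^{2D-1}$ at zero (Zygmund, 2002, Chapter V). By \eqref{fejer},
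\[
\E|Q_{kl}|\le Cm\la_m^D\quad(k,l\ge2),\qquad\E Q_{22}\sim c\,m\la_m^D\int_0^1(1+\log x)x^D\,dx.
\]
The integral equals $D/(1+D)^2>0$. By \eqref{cw}, $Q_{22}$ has exact order $m\la_m^D$.

We next show that $Q_{1k}=O_\P(m^{1/2})$ for each $k\ge1$. For $q=1$, Lemma \ref{gse} reads
\begin{equation}\label{lin}
d_x-d=-\big(1+o_\P(1)\big)\frac{x'\mathsf Ax}{2mG_0}.
\end{equation}
Conditions \textbf B1--\textbf B3 hold with $\alpha=2$, so the central limit theorem for $\widetilde d$ gives $Q_{11}=O_\P(m^{1/2})$. By \eqref{cw}, $2\tr(\mathsf{ARAR})=\Var Q_{11}=O(m)$, where $\mathsf R$ is the covariance matrix of $Z_1,\dots,Z_n$.

For $k\ge2$, the product formula for Wiener integrals writes $Q_{1k}=\sum_t(\mathsf AZ)_tH_k(Z_t)$ as an element of the $(k+1)$-th chaos plus $k\sum_t(\mathsf{AR})_{tt}H_{k-1}(Z_t)$. Because $f_k\le Cf$, the first term has second moment at most
\[
(k+1)!\sum_{s,t}(\mathsf{ARA})_{st}\,\rho(s-t)^k\le C\tr(\mathsf{ARAR})=O(m).
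\]
For the second term it suffices to bound $\sum_t|(\mathsf{AR})_{tt}|$. We have
\[
(\mathsf{AR})_{tt}=\frac1n\sum_{j\le m}a_j\la_j^{2d}f(\la_j)-\frac{\re(T_t+T_{n+1-t})}{2\pi n},\qquad T_t:=\sum_{j\le m}\ee^{\im t\la_j}\omega_j,
\]
where $\omega_j:=a_j\la_j^{2d}\,\E\big[B^t/(1-B\ee^{\im\la_j})\big]$. Since $\sum_ja_j=0$, the first sum over $j$ is $O(m\la_m^2)=o(m^{1/2})$. Since $|1-B\ee^{\im\la}|\ge c\la$,
\[
|\omega_j|+j|\omega_{j+1}-\omega_j|\le C\rho(t)\la_j^{-D}\log n.
\]
Put $t_*:=\min(t,n+1-t)$. Bound the terms of $T_t$ with $j\le n/t_*$ directly, and the others by summation by parts. This gives $|T_t|\le C\rho(t)\,n\,t_*^{D-1}\log n\le Cn(\log n)/t_*$. Thus $\sum_t|(\mathsf{AR})_{tt}|=o(m^{1/2})+O((\log n)^2)=o(m^{1/2})$, as needed.

\emph{Step 4: conclusion.} By Parseval's identity, $\sum_{j\le m}\la_j^{2d}|w_\varrho(\la_j)|^2\prec\la_m^{2d}$, a negative power of $n$. Also $\E\la_j^{2d}|w_{H_k(Z)}(\la_j)|^2\le C$ for $k\ge1$. So \eqref{poly} implies \eqref{pert}, and \eqref{lin} holds for $x=z^N$. By the Cauchy--Schwarz inequality, $\varrho$ contributes $o_\P(m^{1/2})$ to the quadratic form. Hence
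\[
(z^N)'\mathsf Az^N=Q_{11}+o_\P(m^{1/2})+\frac{k_3^2}{36}\,Q_{22}+o_\P\big(n^{-3D}m\la_m^D\big).
\]
The third term has exact order $m^{1+D}n^{-4D}$. It is negligible compared with $m^{1/2}$ if $\eta<\eta^*$, and it dominates if $\eta>\eta^*$. Both assertions follow from \eqref{lin}.\fim

\end{document}
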